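# Approximation Thresholds for Law Design in Multiagent Systems with Shared Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A law bans actions in a one-shot game. It is useful if obeying it rules out every prohibited outcome, and gap-free if somebody is responsible for each such outcome. For games with $n$ agents, Shi and Naumov approximate the smallest law of either kind within factor $n$. Under the Unique Games Conjecture, they prove lower bounds of $n-\epsilon$ and $n-1-\epsilon$, respectively.

We close the gap with an $(n-1)$-approximation for gap-free laws. We then characterise the best constant factor for both problems, for every fixed set of agents and every pattern in which they may share actions. If each action is available to at most $s<n$ agents, then the best factor for useful laws lies between $\sigma$ and $\min\{\lceil\sigma\rceil,\sigma+s/n\}$, where $\sigma\in[s,n-1]$ solves $\binom{\sigma}{s}/\binom ns+\sigma/n=1$. For $s=2$, this is asymptotically $n$ divided by the golden ratio. Gap-free laws have the factor of useful laws with one agent fewer. Our algorithms are unconditional. Our lower bounds rest on the Unique Games Conjecture, whose proof appears in a 2026 preprint.

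## 1 Introduction

Suppose that three farms $a$, $b$, and $c$ draw water from three wells $w_{ab}$, $w_{bc}$, and $w_{ca}$, each on the boundary between two farms. Every morning, each farm picks one of its two wells. A nearby wetland dries out if $a$ picks $w_{ab}$, $b$ picks $w_{bc}$, and $c$ picks $w_{ca}$. The water authority may close wells, and a closure binds everyone.

Closing $w_{ab}$ protects the wetland as long as the farms comply. In the terminology of Shi and Naumov (2025), this law is ***useful***. Closing nothing is not useful. However, farm $a$ can still protect the wetland alone by picking $w_{ca}$, so she is answerable if it dries out. A law under which every prohibited outcome has a responsible agent is ***gap-free***.

Now let there be sixteen farms, many wells, and an arbitrary list of harmful combinations. The algorithm of Shi and Naumov finds a useful law that closes at most sixteen times as many wells as necessary. Their matching lower bound uses games in which *every farm can reach every well*. If each well serves at most two farms, that lower bound does not apply. We show that the best factor is then *exactly ten*, under the same complexity assumption. For gap-free laws with seventeen farms, it is also ten.

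**Contribution.** We call a number the *threshold* of a problem if a polynomial-time algorithm achieves that factor and every smaller constant factor is NP-hard under the Unique Games Conjecture. Section 2 introduces sharing patterns and a number $\sigma(n,s)$. Section 3 characterises the threshold of useful law design for every fixed pattern. When each action belongs to at most $s$ of the $n$ agents, this threshold $\rho(n,s)$ satisfies

$$\sigma(n,s)\le\rho(n,s)\le\min\Big\{\lceil\sigma(n,s)\rceil,\ \sigma(n,s)+\frac sn\Big\}.$$

The factor on the right is achieved in polynomial time even when $n$ is part of the input. Section 4 shows that gap-freeness saves exactly one agent. Some consequences for $n\ge3$ are tabulated below.

| Law | Agents per action | Factor of Shi and Naumov | Threshold |
|---|---|---|---|
| gap-free | unrestricted | $n$ | $n-1$ |
| useful | at most $n-1$ | $n$ | $n-1$ |
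| either | at most $2$ | $n$ | $\big(\frac{\sqrt5-1}{2}+o(1)\big)n$ |
| either | at most a fixed $s$ | $n$ | $(\theta_s+o(1))n$ |

Here $\theta_s$ is the positive root of $\theta^s+\theta=1$.

**Novelty.** Law design goes back to Shoham and Tennenholtz (1995), and minimal laws to Fitoussi and Tennenholtz (2000). Shi and Naumov (2025) relate both to vertex cover in hypergraphs of rank $n$. That problem has threshold $n$ (Khot and Regev 2008), and for $n\ge4$ its hardness is known without Unique Games (Karthik C. S. and Minzer 2026).

The closest work on restricted sharing concerns *disjoint* parts. The case $s=1$ is vertex cover in $n$-partite hypergraphs. There Lovász (1975) obtained factor $n/2$, and Guruswami, Sachdeva, and Saket (2015) proved it optimal under the Unique Games Conjecture. Aharoni, Holzman, and Krivelevich (1996) gave the matching integrality gap. They also extended the bound to, in our terms, groups of at most $n/2$ agents with no action shared between groups. Our action sets may overlap arbitrarily, so no such grouping need exist.

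We borrow the use of correlated random cut-offs from Lovász and from Aharoni et al. The principle that a rounding gap yields Unique Games hardness is due to Kumar et al. (2009), and was applied to partite hypergraphs by Guruswami et al. Theorems 1 and 2 adapt it to sharing patterns, using the analysis of Dinur and Safra (2005) and Khot and Regev (2008). The main new work is the evaluation of the threshold for overlapping action sets (Theorems 3 and 4). The exact relation between the two kinds of law (Theorems 5 and 6) is a short refinement of the reductions of Shi and Naumov.

## 2 Formalisation

This section recalls the model, adds sharing patterns, and states the hardness assumption. We write $[n]=\{1,\dots,n\}$, $y^+=\max\{y,0\}$, and $y^-=\max\{-y,0\}$.

### 2.1 Useful and Gap-Free Laws

**Definition 1.** A *game* $(\mathcal A,\Delta,\mathbb P)$ consists of a finite nonempty set $\mathcal A$ of agents, a finite action set $\Delta_a$ for each agent $a$, and a set $\mathbb P\subseteq\prod_a\Delta_a$ of prohibited profiles. A *law* is a set $L\subseteq\bigcup\Delta$ of banned actions.

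Throughout, $n=|\mathcal A|$, and $\mathbb P$ is given as an explicit list. Let $\mathcal S(\delta)=\{\delta_a\mid a\in\mathcal A\}$. By Lemmas 1–3 of Shi and Naumov (2025), their notions are equivalent to the following ones.

**Definition 2.** Let $L$ be a law in a game.

1. $L$ is *useful* if it intersects $\mathcal S(\delta)$ for each $\delta\in\mathbb P$.
2. An action $d\in\Delta_a\setminus L$ is *safe* for $a$ under $L$ if $L$ intersects $\mathcal S(\delta)$ for each $\delta\in\mathbb P$ with $\delta_a=d$.
3. $L$ is *gap-free* if it is useful or some agent has a safe action under $L$.

We study two problems:

- **MinUR**: given a game and a useful law $L$, find a smallest useful law $L'\subseteq L$.
- **MinGFR**: given a game and a gap-free law $L$, find a smallest gap-free law $L'\subseteq L$.

The case $L=\bigcup\Delta$ is design from scratch.

### 2.2 Sharing Patterns

The *owners* of an action $d$ are the agents in $O(d)=\{a\mid d\in\Delta_a\}$.

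**Definition 3.** A *pattern* on $\mathcal A$ is a family $\mathcal F$ of nonempty subsets of $\mathcal A$ that contains all singletons and is closed under nonempty subsets. An *$\mathcal F$-game* is a game with $O(d)\in\mathcal F$ for each action $d$.

For $1\le s\le n$, let $\mathcal F_{n,s}$ consist of the nonempty subsets of $[n]$ of size at most $s$. We call its games *$(n,s)$-games*. Every game with $n$ agents is an $(n,n)$-game. Put

$$q(x)=\prod_{i=0}^{s-1}\frac{x-i}{n-i},\qquad g(x)=x+nq(x)-n.$$

For an integer $0\le j\le n$, the number $q_j=q(j)$ is the probability that a uniformly random set of $j$ agents contains $s$ given agents.

**Lemma 1.** *If $1\le s<n$, then $g$ is strictly increasing and convex on $[s-1,\infty)$. It has a unique zero there, which lies between $(n+s-1)/2$ and $n-1$.*

See Appendix A.1 for the proof.

**Definition 4.** For $s<n$, let $\sigma(n,s)$ be this zero. Let $\sigma(n,n)=n$.

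For example, $\sigma(n,1)=n/2$ and $\sigma(n,n-1)=n-1$ for $n\ge2$. For $n\ge3$,

$$\sigma(n,2)=\tfrac12\big(\sqrt{5n^2-8n+4}-n+2\big),$$

so $\sigma(16,2)=10$ and $\sigma(105,2)=65$. For fixed $s$, the function $q(\theta n)$ tends to $\theta^s$ uniformly on $[0,1]$. Hence $\sigma(n,s)/n\to\theta_s$.

The next definition measures the loss from rounding fractional bans with one cut-off per agent.

**Definition 5.** Let $\mathcal F$ be a pattern.

1. A *template* $T$ is a finite nonempty sequence of entries $(O_k,x_k)$ with $O_k\in\mathcal F$ and rational $x_k\in(0,1]$. Its value is $\mathrm{val}(T)=\sum_kx_k$.
2. A *cut-off vector* is a vector $t\in(0,1]^{\mathcal A}$ with $\sum_at_a\le1$. It *bans* an entry $(O,x)$ if $x\ge\min_{a\in O}t_a$.
3. $\mathrm{ban}(T)$ is the least number of entries banned by a cut-off vector.
4. $\rho(\mathcal F)=\sup_T\mathrm{ban}(T)/\mathrm{val}(T)$, and $\rho(n,s)=\rho(\mathcal F_{n,s})$.

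The single entry $(\{a\},1)$ shows that $\rho(\mathcal F)\ge1$. The cut-offs $t_a=1/n$ show that $\rho(\mathcal F)\le n$.

### 2.3 Unique Games

A *unique game* is a bipartite multigraph with sides $W$ and $U$, in which all vertices of $W$ have the same positive degree, together with a permutation $\pi_e$ of $[R]$ for each edge $e$. A labelling $\lambda:W\cup U\to[R]$ *satisfies* an edge $e$ from $w\in W$ to $u\in U$ if $\pi_e(\lambda(w))=\lambda(u)$.

**Statement UG.** *For each $\eta>0$, there is an $R$ for which it is NP-hard to distinguish the following cases.*

- *Yes: some labelling satisfies all edges at each of at least $(1-\eta)|W|$ vertices of $W$.*
- *No: no labelling satisfies more than an $\eta$ fraction of the edges.*

Khot and Regev (2008, Section 3) derive this statement from the Unique Games Conjecture (Khot 2002). A proof of the conjecture is given in a preprint of OpenAI (2026). To keep the dependence visible, we write *UG-hard* for "NP-hard, given Statement UG".

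## 3 Useful Law Design

We first show that $\rho(\mathcal F)$ is the threshold of **MinUR** in $\mathcal F$-games. We then estimate $\rho(n,s)$.

### 3.1 Reducing Unique Games to Useful Law

The reduction turns each entry $(O,x)$ of a template into blocks of actions owned by $O$. In the Yes case, it suffices to ban about an $x$ fraction of each block. In the No case, no useful law does much better than a cut-off vector that bans whole blocks.

**Theorem 1.** *For each fixed pattern $\mathcal F$ and each constant $1\le c<\rho(\mathcal F)$, **MinUR** in $\mathcal F$-games is UG-hard to approximate within factor $c$, even when $L=\bigcup\Delta$.*

See Appendix B.1 for the proof.

### 3.2 Rounding a Fractional Law

For a useful law $L$, consider the linear program

$$\min\sum_dx_d\quad\text{subject to}\quad\sum_{d\in\mathcal S(\delta)}x_d\ge1\ \ (\delta\in\mathbb P),\qquad0\le x_d\le1,\qquad x_d=0\ \ (d\notin L).\tag{1}$$

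Its value is at most the optimum of **MinUR**. Given a rational optimal solution $x$ and a cut-off vector $t$, let

$$L_t=\{d\mid x_d\ge\min\nolimits_{a\in O(d)}t_a\}.$$

Then $L_t\subseteq L$, because the cut-offs are positive. Moreover, $L_t$ is useful: any profile $\delta$ that avoids $L_t$ has

$$\sum_{d\in\mathcal S(\delta)}x_d\le\sum_ax_{\delta_a}<\sum_at_a\le1,$$

so it is not prohibited. Choosing the best $t$ gives the next theorem. See Appendix B.2 for its proof.

**Theorem 2.** *For each fixed pattern $\mathcal F$, **MinUR** in $\mathcal F$-games has a deterministic polynomial-time $\rho(\mathcal F)$-approximation.*

### 3.3 Evaluating the Threshold

A shared action is banned as soon as *one* of its owners has a low cut-off. We therefore give a common high cut-off to a random set of about $\sigma$ agents, and a common low cut-off to the rest. The equation $g(\sigma)=0$ balances the losses at the two levels.

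**Theorem 3.** *Let $1\le s\le n$ and $\sigma=\sigma(n,s)$. Then $\rho(n,s)\le\min\{\lceil\sigma\rceil,\sigma+s/n\}$. A deterministic algorithm approximates **MinUR** in $(n,s)$-games within the latter factor in polynomial time, even when $n$ and $s$ are part of the input.*

See Appendix B.3 for the proof. For the converse, we need a template that defeats all cut-off vectors, including those with many levels. Its values follow a power-law density on each side of $1/n$.

**Theorem 4.** *For $1\le s\le n$, we have $\rho(n,s)\ge\sigma(n,s)$. Equality holds if and only if $s=1$ or $\sigma(n,s)$ is an integer.*

See Appendix B.4 for the proof. The second sentence shows that the upper bound in Theorem 3 cannot in general be replaced by $\sigma$.

## 4 Gap-Free Law Design

In this section, $n\ge2$. For a pattern $\mathcal F$ on $\mathcal A$, let $\mathcal F-a=\{O\in\mathcal F\mid a\notin O\}$. This is a pattern on $\mathcal A\setminus\{a\}$. We show that the threshold of **MinGFR** is

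$$\rho^-(\mathcal F)=\max_{a\in\mathcal A}\rho(\mathcal F-a).$$

### 4.1 Reducing Useful Law to Gap-Free Law

The construction of Shi and Naumov (2025, Definition 16) adds an action common to all agents. The following variant adds only private actions, so it respects the pattern.

**Definition 6.** Let $G$ be a game with agents $\mathcal A\setminus\{\gamma\}$ and $N$ actions. The game $\bar G$ has agents $\mathcal A$. Each agent $a\in\mathcal A$ receives a set $Z_a$ of $N+1$ new private actions, in addition to any actions she has in $G$. Agent $\gamma$ also receives a private action $\star$. A profile is prohibited if

1. $\gamma$ plays an action in $Z_\gamma$, or
2. $\gamma$ plays $\star$ and the others play a prohibited profile of $G$.

Under a law of size at most $N$, only $\star$ can be safe. This leads to the next theorem. See Appendix C.1 for its proof.

**Theorem 5.** *For each fixed pattern $\mathcal F$ and each constant $1\le c<\rho^-(\mathcal F)$, **MinGFR** in $\mathcal F$-games is UG-hard to approximate within factor $c$, even when $L=\bigcup\Delta$.*

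### 4.2 Reducing Gap-Free Law to Useful Law

We treat the hypergraph $\mathcal H^{a,d}$ of Shi and Naumov as a game, so that it remembers who owns each action.

**Definition 7.** For $d\in\Delta_a$, the *residual game* $G^{a,d}$ has the agents $\mathcal A\setminus\{a\}$, with their original action sets. It prohibits the restrictions of those $\delta\in\mathbb P$ with $\delta_a=d$. Its set of actions is $V_a=\bigcup_{b\ne a}\Delta_b$.

Under a useful law, every action that is not banned is safe. Thus usefulness needs no separate treatment unless everything is banned.

**Lemma 2.** *A law $L'\ne\bigcup\Delta$ is gap-free if and only if $L'\cap V_a$ is useful in $G^{a,d}$ for some agent $a$ and some $d\in\Delta_a\setminus L'$.*

**Theorem 6.** *An $\alpha$-approximate solution of **MinGFR** can be computed in polynomial time from $\alpha$-approximate solutions of at most $\sum_a|\Delta_a|$ instances of **MinUR** in residual games.*

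See Appendix C.2 for both proofs. If $G$ is an $\mathcal F$-game, then $G^{a,d}$ is an $(\mathcal F-a)$-game. Hence Theorems 1–6 give the following.

**Corollary 1.** *Let $n\ge2$.*

1. *For each fixed pattern $\mathcal F$, **MinGFR** in $\mathcal F$-games has a polynomial-time $\rho^-(\mathcal F)$-approximation, and every smaller constant factor $c\ge1$ is UG-hard.*
2. *For $(n,s)$-games, this threshold is $\rho(n-1,s')$, where $s'=\min\{s,n-1\}$. With $\sigma'=\sigma(n-1,s')$, it lies between $\sigma'$ and $\min\{\lceil\sigma'\rceil,\sigma'+s'/(n-1)\}$. The latter factor is achieved in polynomial time even when $n$ and $s$ are part of the input.*
3. *In particular, **MinGFR** has a polynomial-time $(n-1)$-approximation in all games. It is solvable exactly in polynomial time for two agents, and for three agents with disjoint action sets.*

## 5 Conclusion

Given the hardness of Unique Games, we characterised the best constant approximation factors for useful and gap-free laws under every fixed sharing pattern. For useful laws with at most $s$ owners per action, we located the factor to within $s/n$, and exactly when $s=1$ or $\sigma(n,s)$ is an integer. We have no closed formula in the remaining cases, the smallest of which is $n=4$, $s=2$.

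# Technical Appendix

## A Supplementary to Section 2

### A.1 Proof of Lemma 1

On $[s-1,\infty)$, the function $q$ is a product of nonnegative increasing linear functions, so it is increasing and convex. Hence $g$ is strictly increasing and convex. Also, $g(n-1)=n-s-1\ge0$.

Let $x_0=(n+s-1)/2$, so that $s\le x_0\le n-1$. The factor of $q(x_0)$ with $i=s-1$ equals $1/2$. The product of the other factors is at most $\prod_{i=0}^{s-2}\frac{n-1-i}{n-i}=\frac{n-s+1}{n}$. Thus $nq(x_0)\le n-x_0$, that is, $g(x_0)\le0$. ∎

## B Supplementary to Section 3

### B.1 Proof of Theorem 1

Let $\mu_p$ be the distribution on sets $X\subseteq[R]$ that includes each element independently with probability $p$. For a family $\mathcal D\subseteq2^{[R]}$, an element $i$ is *pivotal at $X$* if exactly one of $X\setminus\{i\}$ and $X\cup\{i\}$ lies in $\mathcal D$. Let $\mathrm{Inf}_i^p(\mathcal D)$ be the $\mu_p$-probability of this event. We use two known results.

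- **Margulis–Russo formula** (Russo 1981). If $\mathcal D$ is closed under subsets, then $\frac{d}{dp}\mu_p(\mathcal D)=-\sum_i\mathrm{Inf}_i^p(\mathcal D)$.
- **Junta theorem** (Friedgut 1998). For all $\xi,K,\zeta>0$, there is an integer $h\ge1$ with the following property. If $p\in[\xi,1-\xi]$ and $\sum_i\mathrm{Inf}^p_i(\mathcal D)\le K$, then $\mu_p(\mathcal D\triangle\mathcal J)\le\zeta$ for some family $\mathcal J$ whose membership depends on at most $h$ coordinates.

The next lemma packages an argument of Dinur and Safra (2005) and Khot and Regev (2008).

**Lemma 3.** *For each $n\ge1$ and $\epsilon,\xi>0$, there are integers $h,\ell$, independent of $R$, with the following property. Let $[x,x+\epsilon]\subseteq[\xi,1-\xi]$, and let $\mathcal D\subseteq2^{[R]}$ be closed under subsets, with $\mu_{x+\epsilon}(\mathcal D)\ge\epsilon$. Then there are sets $C\subseteq\Lambda\subseteq[R]$ with $|C|\le h$ and $|\Lambda|\le\ell$ such that*

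$$\Pr_{X\sim\mu_x}\big[(X\setminus C)\cup D\notin\mathcal D\big]<\frac1n\tag{2}$$

*for every $D\subseteq[R]\setminus\Lambda$ with $|D|\le nh$.*

*Proof.* By the Margulis–Russo formula and the mean value theorem, some $p\in(x,x+\epsilon)$ has $\sum_i\mathrm{Inf}^p_i(\mathcal D)\le1/\epsilon$. By monotonicity, $\mu_p(\mathcal D)\ge\epsilon$. Until the last step, $X\sim\mu_p$.

Apply the junta theorem with $\zeta=\epsilon/(4n)$, and let $C$ be the set of coordinates on which $\mathcal J$ depends. Then

$$\Pr[X\notin\mathcal D\mid X\in\mathcal J]\le\frac{\zeta}{\epsilon-\zeta}\le\frac1{3n}.$$

Hence some $X_0\subseteq C$ has $\Pr[(X\setminus C)\cup X_0\notin\mathcal D]\le1/(3n)$. Since $\mathcal D$ is closed under subsets, $\Pr[X\setminus C\notin\mathcal D]\le1/(3n)$.

Let $\tau=\xi^{(n+1)h}/(3n^2h)$ and $\Lambda=C\cup\{i\mid\mathrm{Inf}^p_i(\mathcal D)\ge\tau\}$. Then $|\Lambda|\le h+1/(\epsilon\tau)$.

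Add the elements of $D$ to $X\setminus C$ one at a time. After a subset $D'$ has been added, the current set has distribution $\mu_p$ conditioned on avoiding $C$ and containing $D'$. This condition has probability at least $\xi^{(n+1)h}$. Thus the next element is pivotal with probability at most $\tau/\xi^{(n+1)h}=1/(3n^2h)$. There are at most $nh$ steps, so $(X\setminus C)\cup D\notin\mathcal D$ with probability at most $2/(3n)$.

Finally, replacing $p$ by $x<p$ cannot increase this probability, because $\mathcal D$ is closed under subsets. ∎

*Proof of Theorem 1.* Choose a template $T$ with $\mathrm{ban}(T)>c\cdot\mathrm{val}(T)$. Entries with $x_k=1$ are banned by every cut-off vector. Deleting them lowers $\mathrm{ban}(T)$ and $\mathrm{val}(T)$ equally, which preserves the strict inequality because $c\ge1$. We may therefore assume that $T=((O_k,x_k))_{k\in[m]}$ with all $x_k<1$.

Let $b=\mathrm{ban}(T)$. Choose a rational $\epsilon>0$ such that $p_k=x_k+\epsilon<1$ for all $k$ and

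$$(1-\epsilon)^2b>c\,(\mathrm{val}(T)+2m\epsilon).\tag{3}$$

Choose $\xi>0$ with $[x_k,p_k]\subseteq[\xi,1-\xi]$ for all $k$, and take $h,\ell$ from Lemma 3. Put $M=n\ell+1$, and fix a positive $\eta<\epsilon2^{-m}/(nM^2)$. Consider a unique game from Statement UG with this $\eta$.

*Construction.* We first build an $\mathcal F$-game with weighted actions.

- For $w\in W$, $k\in[m]$, and $X\subseteq[R]$, there is an action $(w,k,X)$ with owners $O_k$ and weight $\mu_{p_k}(X)$.
- Each agent has a private *idle* action of weight $m|W|$.

Consider a profile in which each non-idle agent $a$ plays $(w_a,k_a,X_a)$. It is prohibited if there is a vertex $u\in U$ and, for each non-idle agent $a$, an edge $e_a$ from $w_a$ to $u$, such that $\bigcup_a\pi_{e_a}(X_a)=[R]$.

*Yes case.* Let $\lambda$ satisfy all edges at a set $W'\subseteq W$ of size at least $(1-\eta)|W|$. Ban $(w,k,X)$ if $w\notin W'$ or $\lambda(w)\in X$. This law has weight at most $(\mathrm{val}(T)+2m\epsilon)|W|$. In a prohibited profile, $\lambda(u)\in\pi_{e_a}(X_a)$ for some $a$. Then $w_a\notin W'$ or $\lambda(w_a)\in X_a$. Thus the law is useful.

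*No case.* Suppose that a useful law $L'$ has weight less than $(1-\epsilon)^2b|W|$. Since $b\le m$, it bans no idle action. Let $\mathcal D_{w,k}$ be the closure under subsets of $\{X\mid(w,k,X)\notin L'\}$. Define

$$K(w)=\{k\mid\mu_{p_k}(\mathcal D_{w,k})\ge\epsilon\},\qquad y_a(w)=\max\big(\{0\}\cup\{x_k\mid k\in K(w),\ a\in O_k\}\big).$$

If $\sum_ay_a(w)<1$, then some cut-off vector has $t_a>y_a(w)$ for all $a$. It bans at least $b$ entries, none of them indexed by $K(w)$. Hence the actions of $L'$ with first coordinate $w$ weigh at least $(1-\epsilon)b$.

It follows that at least $\epsilon|W|$ vertices have $\sum_ay_a(w)\ge1$. Among them, choose a set $W_0$ of size at least $\epsilon2^{-m}|W|$ on which $K(w)$ is constant. Each $y_a=y_a(w)$ is then constant on $W_0$ too. Let $\mathcal A_0=\{a\mid y_a>0\}$. For each $a\in\mathcal A_0$, fix an index $k(a)$ attaining the maximum that defines $y_a$. Since each $y_a<1$, we have $|\mathcal A_0|\ge2$.

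For $w\in W_0$ and $a\in\mathcal A_0$, apply Lemma 3 to $\mathcal D_{w,k(a)}$ with $x=y_a$, obtaining $C_{w,a}\subseteq\Lambda_{w,a}$. The list $\Lambda(w)=\{1\}\cup\bigcup_a\Lambda_{w,a}$ is nonempty and has size at most $M$. For an edge $e$ at $w\in W_0$, call $\pi_e(\Lambda(w))$ its *projected list*.

We claim that no $u\in U$ has $n$ edges to $W_0$ with pairwise disjoint projected lists. Otherwise, assign distinct such edges $e_a$, with endpoints $w_a\in W_0$, to the agents $a\in\mathcal A_0$. Let $\mathcal D_a$, $C_a$, and $\Lambda_a$ be the images of $\mathcal D_{w_a,k(a)}$, $C_{w_a,a}$, and $\Lambda_{w_a,a}$ under $\pi_{e_a}$. Property (2) is preserved by permutations. The set $D_a=\bigcup_{a'\ne a}C_{a'}$ avoids $\Lambda_a$ and has size at most $nh$.

Since $\sum_ay_a\ge1$, arcs of lengths $y_a$ can cover a circle of length one. For each $i\in[R]$, independently choose a uniform point of the circle, and put $i$ in $X_a$ if the point lies in the arc of $a$. Then $X_a\sim\mu_{y_a}$ and $\bigcup_aX_a=[R]$. By (2) and the union bound, some outcome has

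$$(X_a\setminus C_a)\cup D_a\in\mathcal D_a\quad\text{for all }a\in\mathcal A_0.$$

These modified sets still cover $[R]$, because each $C_a$ lies in $D_{a'}$ for an agent $a'\ne a$. By the definition of $\mathcal D_a$, each modified set is contained in $\pi_{e_a}(X'_a)$ for some action $(w_a,k(a),X'_a)\notin L'$. Let the agents of $\mathcal A_0$ play these actions and let the others be idle. This profile is prohibited and avoids $L'$, a contradiction. The claim follows.

For each $u$ adjacent to $W_0$, take a maximal collection of its edges to $W_0$ with pairwise disjoint projected lists. Their union $\Lambda(u)$ has size at most $nM$, and it meets the projected list of every edge between $u$ and $W_0$. Label each vertex that has a list by an independent uniform element of that list, and label the others arbitrarily. Each edge at $W_0$ is satisfied with probability at least $1/(nM^2)$. By regularity, the expected fraction of satisfied edges is at least $\epsilon2^{-m}/(nM^2)>\eta$. This contradicts the No case.

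By (3), the minimum weights in the two cases differ by a factor greater than $c$.

*Removing weights.* Let $Q$ be a common denominator of the numbers $p_k$. Replace each action of weight $v$ by $Q^Rv$ copies with the same owners. Prohibit a profile of copies if its underlying profile is prohibited. A law is now useful exactly when the actions whose copies it bans entirely form a useful law of the weighted game. Thus the minimum size is $Q^R$ times the minimum weight. Since $n,m,Q,R$ are constants, the construction takes polynomial time. ∎

### B.2 Proof of Theorem 2

If $\mathbb P=\varnothing$, return the empty law. Otherwise, solve (1), and let $T$ be the template with an entry $(O(d),x_d)$ for each $d$ with $x_d>0$. Then

$$\min_t|L_t|=\mathrm{ban}(T)\le\rho(\mathcal F)\sum_dx_d.$$

It remains to find the minimum. Let $Y=\{0\}\cup\{x_d\mid d\in L\}$. Enumerate the vectors $y\in Y^{\mathcal A}$ with $\sum_ay_a<1$, and form the sets $\{d\mid x_d>\min_{a\in O(d)}y_a\}$. These are exactly the sets $L_t$. Indeed, given $t$, take $y_a$ to be the largest element of $Y$ strictly below $t_a$. Given $y$, take $t_a$ slightly above $y_a$. There are at most $(|L|+1)^n$ vectors, and $n$ is fixed. ∎

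### B.3 Proof of Theorem 3

For $s=n$, use $t_a=1/n$. Now let $s<n$. For an integer $j\in[s,n-1]$, put $r_j=(n-j)/j$ and $c_j=q_j/r_j$.

*Random cut-offs.* Given $j$, choose a uniform set $H$ of $j$ agents and an independent uniform $\omega\in(0,1)$. Set

$$t_a=\begin{cases}(1+r_j\omega)/n,&a\in H,\\(1-\omega)/n,&a\notin H.\end{cases}$$

These numbers are positive and sum to one.

Consider an entry $(O,x)$. Enlarging $O$ can only make a ban more likely, so assume $|O|=s$. With probability $q_j$, we have $O\subseteq H$, and the least cut-off in $O$ is the high one. Otherwise it is the low one. Thus

$$\Pr[(O,x)\text{ is banned}]\le(1-q_j)\min\{nx,1\}+c_j(nx-1)^+.\tag{4}$$

If $\sigma$ is an integer, take $j=\sigma$. Then $g(\sigma)=0$ gives $1-q_j=c_j=\sigma/n$, and the right side of (4) equals $\sigma x$.

*Mixing two sizes.* Otherwise, let $J=\lceil\sigma\rceil$ and $I=J-1$. By Lemma 1, $s\le I<J\le n-1$. Also $2J>n+s-1$, so $2J\ge n+s$. Define

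$$D_j=\frac{1-q_j}{c_j}=1-\frac{g(j)}{jq_j}.$$

Then $D_I>1>D_J$. Choose $w_I,w_J>0$ with $w_I+w_J=1$ and $w_ID_I+w_JD_J=1$. Pick $j\in\{I,J\}$ with probability $\nu w_j/c_j$, where $\nu$ is the normalising constant. Then $\mathbb E[c_j]=\mathbb E[1-q_j]=\nu$. By (4), each entry $(O,x)$ is banned with probability at most $n\nu x$.

To estimate $n\nu$, note that

$$1=\mathbb E[1-q_j]+\mathbb E[q_j]=\nu(1+w_Ir_I+w_Jr_J)=n\nu\Big(\frac{w_I}I+\frac{w_J}J\Big).$$

The harmonic mean is at most the arithmetic mean, so

$$n\nu\le w_II+w_JJ=J-w_I.\tag{5}$$

In particular, $n\nu\le\lceil\sigma\rceil$.

Let $u=J-\sigma\in(0,1)$ and $\kappa=(J-s)/J$. Convexity of $g$ gives $g(J)/u\ge-g(I)/(1-u)$. Also $q_I/q_J=\kappa$ and $I/J\ge\kappa$. Hence

$$\frac{w_I}{w_J}=\frac{1-D_J}{D_I-1}=\frac{g(J)}{-g(I)}\cdot\frac{Iq_I}{Jq_J}\ge\frac{\kappa^2u}{1-u}.$$

Thus $w_I\ge\kappa^2u/(1-u+\kappa^2u)$. By the Cauchy–Schwarz inequality,

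$$u-w_I\le\frac{1-\kappa^2}{1/u+\kappa^2/(1-u)}\le\frac{1-\kappa^2}{(1+\kappa)^2}=\frac{s}{2J-s}\le\frac sn.$$

Together with (5), this gives $n\nu\le\sigma+s/n$. Linearity of expectation now proves the bound on $\rho(n,s)$. It also bounds $\mathbb E|L_t|$ by the same factor times the value of (1).

*Derandomisation.* Try each integer $j\in[s,n-1]$. The numbers $1-nx_d$ and $(nx_d-1)/r_j$ cut $(0,1)$ into at most $2|L|+1$ open intervals. For each fixed $H$, the law $L_t$ is constant as $\omega$ ranges over one interval. It therefore suffices to try the midpoints.

Once $j$ and $\omega$ are fixed, whether $d\in L_t$ depends only on whether $O(d)\subseteq H$. Conditioned on the membership in $H$ of some agents, the probability of this event is zero or a ratio of binomial coefficients. Hence we can decide the agents one at a time, in polynomial time, without increasing the conditional expectation of $|L_t|$. Return the smallest law found. ∎

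### B.4 Proof of Theorem 4

For $s=n$, every cut-off vector bans the entry $([n],1/n)$. Thus $\rho(n,n)=n$. From now on, $s<n$, and $r_j=(n-j)/j$ as before.

Call a pair $(p,B)$ *admissible* if $p\ge1$, $0<B\le n-1$, and

$$\frac{1-q_j}{q_j}\ge B^{-p-1}r_j^{\,p}\quad\text{for all integers }j\in[s,n-1].\tag{6}$$

For such a pair, define the continuous, strictly increasing function

$$f(y)=B^{-p-1}(y^+)^p-(y^-)^p.$$

It satisfies $f(-1)=-1$, $f(B)=1/B$, and $\int_{-1}^Bf(y)\,dy=0$.

**Lemma 4.** *Let $(p,B)$ be admissible, and let $O$ be a uniformly random $s$-element subset of $[n]$. If $y\in\mathbb R^n$ and $\sum_ay_a\le0$, then $\mathbb E f(\min_{a\in O}y_a)\le0$.*

*Proof.* Assume $y_1\ge\dots\ge y_n$. Put $Z=\min_{a\in O}y_a$ and $Y=\sum_ay_a^+$. The claim is clear if $Y=0$. Otherwise, the number $j$ of positive coordinates satisfies $1\le j<n$, and

$$Z^+=\sum_{i\le j}(y_i^+-y_{i+1}^+)\,\mathbf 1[O\subseteq[i]],\qquad\sum_{i\le j}i\,(y_i^+-y_{i+1}^+)=Y.$$

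Fix $i\in[j]$ maximising $q_i^{1/p}/i$. Minkowski's inequality gives

$$\mathbb E(Z^+)^p\le q_i\,(Y/i)^p.\tag{7}$$

If $i<s$, then $q_i=0$ and we are done. Suppose that $i\ge s$.

Both $y_l^-$ and $\Pr[\max O=l]=\binom{l-1}{s-1}/\binom ns$ are nondecreasing in $l$. Over $l>i$, the probabilities sum to $1-q_i$, and the numbers $y_l^-$ sum to at least $Y$. Chebyshev's sum inequality and then Jensen's inequality give

$$\mathbb E(Z^-)^p=\sum_{l>i}\Pr[\max O=l]\,(y_l^-)^p\ge\frac{1-q_i}{n-i}\sum_{l>i}(y_l^-)^p\ge(1-q_i)\Big(\frac Y{n-i}\Big)^p.$$

By (6), the last expression is at least $B^{-p-1}q_i(Y/i)^p$. The lemma follows from (7). ∎

**Lemma 5.** *If $(p,B)$ is admissible, then $\rho(n,s)\ge n/(1+B)$.*

*Proof.* Let $N$ be a positive integer and $\beta=(f(B)+1)/N$. For $l\in[N]$, define $z_l\in(-1,B]$ by $f(z_l)=-1+l\beta$. Choose a rational $x_l\in(0,1]$ with

$$\frac{1+z_l}n\le x_l\le\frac{1+z_l}n+\frac1N.$$

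This is possible because $B\le n-1$. Let $T_N$ have an entry $(O,x_l)$ for each $s$-element set $O$ and each $l\in[N]$.

Given a cut-off vector $t$, put $y_a=nt_a-1>-1$ and $y_O=\min_{a\in O}y_a$. Then $\sum_ay_a\le0$. The entry $(O,x_l)$ is banned whenever $z_l\ge y_O$, that is, whenever $l\ge(f(y_O)+1)/\beta$. For each $O$, at least $(f(B)-f(y_O))/\beta$ indices have this property. By Lemma 4,

$$\beta\binom ns^{-1}\mathrm{ban}(T_N)\ge f(B).$$

On the other hand, Riemann sums and integration by parts give

$$\lim_{N\to\infty}\beta\binom ns^{-1}\mathrm{val}(T_N)=\int_{-1}^B\frac{1+y}n\,df(y)=\frac{(1+B)f(B)}n.$$

Dividing the two expressions proves the lemma. ∎

*Proof of Theorem 4.* For $0\le r\le(n-s)/s$, let

$$\psi(r)=\frac1{q(n/(1+r))}-1=\prod_{i=0}^{s-1}\frac{1+r}{1-\frac{i}{n-i}r}-1.$$

Expanding the denominators gives $\psi(r)=\sum_{k\ge1}a_kr^k$, with radius of convergence greater than $(n-s)/s$. All $a_k$ are nonnegative, $a_1>0$, and $a_2>0$ if $s\ge2$.

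Put $\varphi(v)=\ln\psi(e^v)$. Its first and second derivatives are the mean and variance of $k$ under weights proportional to $a_ke^{kv}$. Hence $\varphi'\ge1$ and $\varphi$ is convex, strictly so if $s\ge2$.

Since $\psi(r_j)=(1-q_j)/q_j$, condition (6) says that the line

$$v\mapsto pv-(p+1)\ln B\tag{8}$$

lies on or below $\varphi$ at every point $\ln r_j$.

Let $r^*=(n-\sigma)/\sigma$. By Lemma 1, $0<r^*\le(n-s)/s\le n-1$. The equation $g(\sigma)=0$ gives $\psi(r^*)=1/r^*$. Thus the tangent to $\varphi$ at $\ln r^*$ has the form (8) with $p\ge1$ and $B=r^*$. By convexity, this pair is admissible. Lemma 5 gives

$$\rho(n,s)\ge\frac n{1+r^*}=\sigma.$$

Next, suppose that $s\ge2$ and $\sigma$ is not an integer. Take the line through the graph of $\varphi$ at $\ln r_{\lceil\sigma\rceil}$ and $\ln r_{\lfloor\sigma\rfloor}$. Its slope $p$ is at least one, so it has the form (8) for some $B>0$. No point $\ln r_j$ lies strictly between these two points, so (6) holds by convexity. The line is strictly above $\varphi$ at $\ln r^*$, which means that $B<r^*$. Lemma 5 now gives $\rho(n,s)>\sigma$.

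If $\sigma$ is an integer, equality follows from Theorem 3.

The remaining case is $s=1$ with $n\ge3$ odd, where equality is the bound of Lovász (1975). For completeness, split the agents into pairs and one triple, and let $\omega$ be uniform in $(0,1)\setminus\{1/2\}$. Give each pair the numbers $(\omega,1-\omega)$. Give the triple $(\omega,\omega+\frac12,1-2\omega)$ if $\omega<\frac12$, and $(\omega,\omega-\frac12,2-2\omega)$ otherwise. Multiplying by $2/n$ gives a cut-off vector whose coordinates are each uniform on $(0,2/n)$. It bans an entry $(\{a\},x)$ with probability at most $nx/2$. ∎

## C Supplementary to Section 4

### C.1 Proof of Theorem 5

Choose $\gamma$ with $\rho(\mathcal F-\gamma)>c$. Let $G$ be an $(\mathcal F-\gamma)$-game whose set $V$ of actions has size $N$. Then $\bar G$ is an $\mathcal F$-game, and it can be built in polynomial time because $n$ is fixed.

Every useful law of $G$ makes $\star$ safe for $\gamma$, so it is gap-free in $\bar G$. Hence the minimum gap-free law of $\bar G$ is no larger than the minimum useful law of $G$.

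Conversely, let $L'$ be gap-free in $\bar G$. We find a useful law of $G$ of size at most $|L'|$. If $|L'|>N$, take $V$. Otherwise, choose $z_a\in Z_a\setminus L'$ for each agent $a$. The profile $z$ is prohibited and avoids $L'$. Thus $L'$ is not useful, and some agent $a$ has a safe action $d$.

If $d\ne\star$, then replacing $z_a$ by $d$ gives a profile in which $\gamma$ still plays in $Z_\gamma$. This profile is prohibited and avoids $L'$, contradicting safety. Hence $d=\star\notin L'$. By safety, $L'$ meets $\mathcal S(\delta)$ for every prohibited profile $\delta$ of $G$. So $L'\cap V$ is useful in $G$.

A $c$-approximation for gap-free design from scratch in $\bar G$ therefore gives one for useful design from scratch in $G$. The latter is UG-hard by Theorem 1. ∎

### C.2 Proofs of Lemma 2 and Theorem 6

*Proof of Lemma 2.* By Definitions 2 and 7, an action $d\in\Delta_a\setminus L'$ is safe for $a$ exactly when $L'\cap V_a$ is useful in $G^{a,d}$. It remains to show that a useful law $L'\ne\bigcup\Delta$ admits a safe action. Take any action $d\notin L'$ and any owner $a$ of $d$. Since $L'$ meets $\mathcal S(\delta)$ for every $\delta\in\mathbb P$, the action $d$ is safe for $a$. ∎

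*Proof of Theorem 6.* Let $L$ be the given gap-free law. For each agent $a$ and each $d\in\Delta_a$, put $L^{a,d}=(L\cap V_a)\setminus\{d\}$. If $L^{a,d}$ is useful in $G^{a,d}$, compute an $\alpha$-approximate solution of **MinUR** for $(G^{a,d},L^{a,d})$. Return the smallest set among these solutions and $L$ itself.

The solution for a pair $(a,d)$ is contained in $L$, omits $d$, and is useful in $G^{a,d}$. By Lemma 2, it is gap-free.

Let $L^*$ be an optimal solution of **MinGFR**. If $L^*=\bigcup\Delta$, then $L=L^*$ and the output is optimal. Otherwise, Lemma 2 gives an agent $a$ and an action $d\in\Delta_a\setminus L^*$ such that $L^*\cap V_a$ is useful in $G^{a,d}$. This set is contained in $L^{a,d}$. Hence $L^{a,d}$ is useful in $G^{a,d}$, and the solution computed for $(a,d)$ has size at most $\alpha|L^*|$. ∎
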